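\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\one}{\boldsymbol{1}}

\title{Certifying exact graph compression via pooling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Garg and Jaakkola that characterizes when a Boolean relaxation recovers the optimal support in graph compression by optimal transport. The proof pools the discarded vertices with the lightest retained vertex, and reads the certificate off a linear program. It needs no minimax theorem, subdifferential calculus, or normal cone. The original statement leaves the meaning of guaranteed recovery open. We show that its strict inequalities characterize optimality with a positive margin, and that the non-strict inequalities characterize plain optimality. A path on four vertices shows that the distinction is necessary.
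\end{abstract}

\section{Introduction}
A graph can be compressed by moving a distribution on its vertices, as cheaply as possible, onto at most $k$ of them. Garg and Jaakkola \cite{GJ} proposed this formulation, encoded the retained vertices by binary variables, and relaxed these variables to $[0,1]$. Their main guarantee \cite[Theorem 4]{GJ} says that the relaxation recovers the optimal support exactly when some dual optimum separates the retained vertices from the others by a threshold. Criteria of this kind originate with Pilanci, Wainwright and El Ghaoui \cite{PWG} in sparse learning. Related conditions are known for semidefinite relaxations \cite{Dong} and for portfolio selection \cite{BC}.

The existing arguments that we know take one of two routes. The proof in \cite{GJ}, following \cite{PWG}, applies Sion's minimax theorem, eliminates the distribution by Lagrangian duality, and then matches the subdifferential of a maximum with a normal cone. The shorter account of Bertsimas, Pauphilet and Van Parys \cite[Section 2.2.1]{BPV}, written for sparse learning, invokes Sion's theorem, sorts the coordinates of a saddle point, and refers to \cite{PWG} for the converse. On both routes the work lies in necessity, where a single dual optimum must rule out all competing selections at once. In the transport problem the dual optima form an unbounded set, so the subdifferential formula, or the existence of a saddle point, needs a justification of its own.

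We instead write the certificate down. Let the discarded vertices and the lightest retained vertex share one unit of the budget in proportion to their masses. The quadratic penalty then treats this pool as a single vertex. If the relaxation is exact, the optimal distribution also minimizes the pooled objective, and the gradient of the pooled penalty is the desired certificate. This penalty is the case $r=0$ of the formula of Argyriou, Foygel and Srebro for the squared $k$-support norm \cite[Proposition 2.1]{AFS}, whose description by weights appears in \cite{MPS}. We use no property of that norm. Our only tool is linear programming (LP) duality, which is already needed to set up the problem in \cite{GJ}. Our sufficiency step is the usual comparison with the $k$ largest coordinates, as in \cite{BPV}.

Two points in the statement require care. First, \cite{GJ} does not define ``guaranteed to recover.'' Its strict inequalities are not necessary if the phrase means that the true support is an optimum of the relaxation, or even the unique optimum. We identify the meaning under which the equivalence holds as printed, and we also settle plain optimality. Second, the optimal support may have fewer than $k$ vertices. The argument in \cite{GJ} obtains the threshold from the multiplier of the budget constraint, which then vanishes, so it does not give sufficiency in this case. We supply the missing step.

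\textbf{Our contributions.} We (1) prove the exactness theorem by pooling, in both its strict and non-strict forms (section \ref{sec:exact}), (2) record a short proof of the accompanying projection algorithm \cite[Theorem 3]{GJ} (section \ref{sec:exact}), and (3) show by examples how the theorem depends on ties and on the sign convention for the incidence matrix (section \ref{sec:examples}).

\section{Optimal transport on graphs}
Let $G=(V,E)$ be a connected undirected graph with edge costs $c_e>0$. As in \cite{GJ}, its incidence matrix $F$ is unsigned: $(Ft)_e=t_u+t_v$ for $e=uv$. For $U\subseteq V$, we write $\Delta(U)$ for the distributions supported in $U$, and put $U^c=V\setminus U$ and $x(U)=\sum_{v\in U}x_v$. The indicator vector of $U$ is $I_U$, and $\odot$ is the coordinatewise product.

Fix $\rho_0\in\Delta(V)$ with full support, and let $\mathcal T=\{t\in\mathbb R^V : |(Ft)_e|\le c_e \text{ for all } e\}$. We use LP duality in the following form \cite[Chapter 7]{Sch}: if a linear program or its dual is feasible, the two have the same value, and both attain it when it is finite. The cost of transport from $\rho_0$ to $\rho$ is the convex function
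\begin{equation}\label{eq:W}
W(\rho)~=~\min_{\eta:\ F^\top\eta=\rho-\rho_0}\ \sum_{e\in E} c_e|\eta_e|~=~\sup_{t\in\mathcal T}\ t^\top(\rho-\rho_0),
\end{equation}
which is $+\infty$ if no flow $\eta$ exists.

\section{Recovering the compressed graph}
Given $\lambda>0$ and an integer budget $1\le k\le|V|$, the compression problem is
\begin{equation}\label{eq:P}
p^*~=~\min\Big\{W(\rho)+\frac\lambda2\|\rho\|^2 ~:~ \rho\in\Delta(V),\ \|\rho\|_0\le k\Big\}.
\end{equation}
Throughout, $\rho^*$ is an optimal solution of finite cost, and $S$ is its support.

\subsection{Dual characterization of the optimal value}
A \emph{dual point} is a triple $z=(t,\nu,\zeta)\in\mathcal T\times\mathbb R_+^V\times\mathbb R$. We always write $a=t-\nu+\zeta\one$, and define
\[
M(\epsilon,z)=-\frac1{2\lambda}\sum_{v\in V}\epsilon_va_v^2-t^\top\rho_0-\zeta,
\qquad f(\epsilon)=\sup_z M(\epsilon,z).
\]
The \emph{Boolean relaxation} minimizes $f$ over $\tilde{\mathcal E}_k=\{\epsilon\in[0,1]^V:\epsilon(V)\le k\}$. This is the convex problem analyzed in the proof of \cite[Theorem 4]{GJ}. With $\nu$ maximized out, it is also the problem solved by \cite[Algorithm 2]{GJ}. We call $z$ a \emph{dual optimum} if it maximizes $M(I_S,\cdot)$.

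Whenever $\epsilon\in[0,1]^V$ and $\rho=\epsilon\odot x\in\Delta(V)$, expanding the square gives
\begin{equation}\label{eq:gap}
W(\rho)+\frac\lambda2\sum_v\epsilon_vx_v^2-M(\epsilon,z)
=\big[W(\rho)-t^\top(\rho-\rho_0)\big]+\nu^\top\rho+\frac1{2\lambda}\sum_v\epsilon_v(a_v+\lambda x_v)^2 .
\end{equation}
All three terms on the right are non-negative, so
\begin{equation}\label{eq:weak}
f(\epsilon)~\le~W(\rho)+\frac\lambda2\sum_v\epsilon_vx_v^2 .
\end{equation}
In particular, $f(I_S)\le p^*$. Our first result turns gradients into dual optima. It is the textbook derivation of multipliers by linearization. The proofs of all theorems are in the supplementary material.

\begin{theorem}\label{thm:lp}
Let $S\subseteq U\subseteq V$. Let $q$ be differentiable at $\rho^*$, with a gradient $g$ that agrees with $\lambda\rho^*$ on $S$. If $\rho^*$ is a local minimizer of $W+q$ on $\Delta(U)$, then some dual point $z$ has $a=-g$ on $U$ and $M(I_S,z)=f(I_S)=p^*$.
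\end{theorem}

The choice $U=S$, $q=\frac\lambda2\|\cdot\|^2$ always qualifies, so $f(I_S)=p^*$. Hence, for $\epsilon=I_S$ and $x=\rho^*$, the three terms in \eqref{eq:gap} vanish at every dual optimum. If $\eta$ is an optimal flow for $\rho^*$, the first term equals $\sum_e(c_e|\eta_e|-\eta_e(Ft)_e)$. Thus every dual optimum satisfies
\begin{equation}\label{eq:cs}
a_u=t_u+\zeta=-\lambda\rho_u^*\quad\text{for } u\in S,
\qquad (Ft)_e=c_e\operatorname{sign}\eta_e\quad\text{if }\eta_e\ne0 .
\end{equation}

\subsection{Exactness of the Boolean relaxation}\label{sec:exact}
We say that $I_S$ is optimal with \emph{margin} $\delta\ge0$ if
\begin{equation}\label{eq:margin}
f(\epsilon)~\ge~f(I_S)+\delta\sum_{v\in S}(1-\epsilon_v)\qquad\text{for all }\epsilon\in\tilde{\mathcal E}_k .
\end{equation}
Margin $0$ is plain optimality. The relaxation is \emph{guaranteed to recover} $S$ if \eqref{eq:margin} holds for some $\delta>0$. When $|S|=k$, this is the usual notion of a sharp minimum: $I_S$ is the only minimizer, and any $\epsilon\in\tilde{\mathcal E}_k$ within $\tau$ of the optimal value has $\|\epsilon-I_S\|_1\le2\tau/\delta$. When $|S|<k$, uniqueness is impossible, since spending the spare budget cannot increase $f$. A positive margin then makes $I_S$ the coordinatewise least minimizer.

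\begin{theorem}\label{thm:main}
(a) The relaxation is guaranteed to recover $S$ if and only if there are $\gamma\ge0$ and a dual optimum $(t,\nu,\zeta)$ with
\begin{equation}\label{eq:cert}
|t_v-\nu_v+\zeta|>\gamma\quad\text{for } v\in S,
\qquad |t_v-\nu_v+\zeta|<\gamma\quad\text{for } v\notin S .
\end{equation}
(b) The vector $I_S$ is optimal for the relaxation (equivalently, the relaxation has value $p^*$) if and only if the same condition holds with non-strict inequalities.
\end{theorem}

Part (a) is \cite[Theorem 4]{GJ}, with its condition unchanged. We call a pair $(\gamma,z)$ as in (a) a \emph{strict certificate}, and one as in (b) a \emph{weak certificate}. One argument proves both parts. If $m$ is the least positive mass of $\rho^*$ and the margin is $\delta\le\lambda m^2$, it yields a dual optimum with
\[
|a_v|=\lambda\rho_v^*\quad\text{on } S,\qquad |a_v|=\lambda m-\delta/m\quad\text{on } S^c .
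\]

One could also relax the primal formulation in \cite{GJ} without first replacing $\epsilon_v^2$ by $\epsilon_v$. The objective is then $\inf\{W(\epsilon\odot x)+\frac\lambda2\|x\|^2 : \epsilon\odot x\in\Delta(V)\}$. By \eqref{eq:weak} it is at least $f(\epsilon)$, with equality at $I_S$. So our certificates give the same guarantees for that version.

The primal formulation also calls for a projection onto a weighted simplex, which \cite[Theorem 3]{GJ} computes by sorting. For completeness we reprove this as well; Theorem \ref{thm:main} does not depend on it. We use the familiar scalar equation for the threshold (see, e.g., \cite{PAGB}). One identity replaces the three cases in \cite{GJ} and, for unit weights, in \cite{WC}.

\begin{theorem}\label{thm:proj}
Let $y\in\mathbb R^d$ and $\epsilon\in[0,1]^d\setminus\{\boldsymbol 0\}$. List the coordinates with $\epsilon_j>0$ first, in non-increasing order of $r_j=y_j/\epsilon_j$, and for these put
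\[
\alpha_j=\frac{1-\sum_{i\le j}\epsilon_iy_i}{\sum_{i\le j}\epsilon_i^2},\qquad \ell=\max\{j:r_j+\alpha_j>0\}.
\]
Among all $x$ for which $\epsilon\odot x$ is a probability vector, the one nearest to $y$ has $x_j=\max\{y_j+\alpha_\ell\epsilon_j,0\}$ if $\epsilon_j>0$, and $x_j=y_j$ otherwise. It can be computed in $O(d\log d)$ time.
\end{theorem}

\section{Examples}\label{sec:examples}
We first show that uniqueness cannot replace the margin in Theorem \ref{thm:main}(a), and that strict certificates do occur. We then examine the sign convention for $F$.

\subsection{Compressing a path}
Take the path on vertices $1,2,3,4$ with $c=(1,2,1)$, $\rho_0=(1,5,1,1)/8$, $\lambda=8$ and $k=3$. The flow $\eta=(-1,0,1)/8$ reaches $\rho^*=(0,2,1,1)/4$ with objective $7/4$. The dual point $t=(1,-3,1,1)/2$, $\nu=\boldsymbol 0$, $\zeta=-5/2$ has $a=-(2,4,2,2)$, and
\[
M(\epsilon,z)=\tfrac{13}4-\tfrac14\big(\epsilon(V)+3\epsilon_2\big)\ge\tfrac74\qquad\text{on }\tilde{\mathcal E}_3 .
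\]
By \eqref{eq:weak}, $\rho^*$ and $\eta$ are optimal, and $I_S=(0,1,1,1)$ minimizes $f$. Any minimizer $\epsilon$ has $f(\epsilon)=M(\epsilon,z)=7/4$, so $\epsilon(V)=3$ and $\epsilon_2=1$. A small move of $t$ along $(1,-1,0,0)$ stays in $\mathcal T$ and changes $M(\epsilon,z)$ at rate $\epsilon_1/4$, so $\epsilon_1=0$. Thus $I_S$ is the unique minimizer of $f$, and hence also of the primal version above. However, \eqref{eq:cs} forces every dual optimum to have this same $t$ and $\zeta$. Then $|a_1|=2+\nu_1\ge|a_3|$, and there is no strict certificate.

Now lower the costs to $c=(\frac12,2,\frac12)$. The same flow has objective $13/8$. The dual point $t=(5,-7,1,1)/4$, $\nu=\boldsymbol 0$, $\zeta=-9/4$ has $a=-(1,4,2,2)$ and $M(\epsilon,z)\ge13/8$ on $\tilde{\mathcal E}_3$. So $\rho^*$ remains optimal, and $\gamma=3/2$ gives a strict certificate.

\subsection{Compressing with signed incidence}
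The usual transport distance on a graph is \eqref{eq:W} with the signed incidence matrix of any orientation. With that matrix, the relaxation is never exact when $S\ne V$. Indeed, $S$ gains mass, so some edge $e$ carries flow from a vertex $v\notin S$ to a vertex $u\in S$. By \eqref{eq:cs}, every dual optimum has $t_u-t_v=c_e>0$, and hence
\[
|a_v|\ge-t_v-\zeta>-t_u-\zeta=|a_u| .
\]
There is no weak certificate. Our proof of necessity holds for any matrix $F$, so the relaxation has value less than $p^*$. Theorem \ref{thm:main} therefore remains true under this convention, but both sides of each equivalence fail unless $S=V$.

\appendix
\section{Supplementary Material}

\noindent\textbf{Proof of Theorem \ref{thm:lp}}
\begin{proof}
Move from $\rho^*$ a fraction $s$ of the way to any $\rho\in\Delta(U)$ of finite cost. Local optimality and the convexity of $W$ give
$0\le s\,[W(\rho)-W(\rho^*)+g^\top(\rho-\rho^*)]+o(s)$.
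So $\rho^*$ minimizes $W(\rho)+g^\top\rho$ on $\Delta(U)$. By \eqref{eq:W}, this is a linear program in $\rho$ and the positive and negative parts of $\eta$. LP duality gives
\[
W(\rho^*)+\lambda\|\rho^*\|^2~=~\max\big\{-t^\top\rho_0-\zeta ~:~ t\in\mathcal T,\ \zeta\in\mathbb R,\ t_v+\zeta+g_v\ge0\text{ for } v\in U\big\}.
\]
Take a maximizer, and let $\nu_v=t_v+\zeta+g_v$ on $U$ and $\nu_v=0$ elsewhere. Then $a=-g$ on $U$, and
$M(I_S,z)=-\frac\lambda2\|\rho^*\|^2+W(\rho^*)+\lambda\|\rho^*\|^2=p^*$. By \eqref{eq:weak}, no dual point does better.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:main}}
\begin{proof}
\emph{Necessity.} Suppose \eqref{eq:margin} holds. Let $w\in S$ have the least mass $m=\rho_w^*>0$, and replace $\delta$ by $\min\{\delta,\lambda m^2\}$. Form the pool $B=S^c\cup\{w\}$. Every $\rho\in\Delta(V)$ near $\rho^*$ has $\rho(B)>0$ and factors as $\epsilon\odot x$, where
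\[
(\epsilon_v,x_v)=\big(\rho_v/\rho(B),\ \rho(B)\big)\quad\text{for } v\in B,
\qquad(\epsilon_v,x_v)=(1,\rho_v)\quad\text{for } v\notin B .
\]
Here $\epsilon(V)=|S|\le k$ and $1-\epsilon_w=\rho(S^c)/\rho(B)$. Since $f(I_S)=p^*$, \eqref{eq:margin} and \eqref{eq:weak} give
\[
p^*\le W(\rho)+q(\rho),\qquad\text{where}\quad
q(\rho)=\frac\lambda2\Big(\rho(B)^2+\sum_{v\notin B}\rho_v^2\Big)-\delta\,\frac{\rho(S^c)}{\rho(B)} .
\]
Equality holds at $\rho^*$, where the gradient of $q$ is $\lambda\rho_v^*$ on $S$ and $\lambda m-\delta/m\ge0$ on $S^c$. By Theorem \ref{thm:lp} with $U=V$, these numbers are the values $|a_v|$ of a dual optimum. The threshold $\gamma=\lambda m-\delta/(2m)$ separates them, and does so strictly if $\delta>0$.

\medskip
\emph{Sufficiency.} Let $(\gamma,z)$ be a weak certificate, and suppose first that $|S|=k$. Every $\epsilon\in\tilde{\mathcal E}_k$ has $\epsilon(S^c)\le\sum_{v\in S}(1-\epsilon_v)$. Since $f(\epsilon)\ge M(\epsilon,z)$, with equality at $I_S$,
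\begin{equation}\label{eq:suff}
2\lambda\big(f(\epsilon)-f(I_S)\big)~\ge~\sum_{v\in S}(1-\epsilon_v)a_v^2-\sum_{v\notin S}\epsilon_va_v^2~\ge~\sum_{v\in S}(1-\epsilon_v)(a_v^2-\gamma^2).
\end{equation}
This is \eqref{eq:margin} with $\delta=\min_{v\in S}(a_v^2-\gamma^2)/(2\lambda)\ge0$, and $\delta>0$ if the certificate is strict. The theorem is now proved for $|S|=k$, and for an arbitrary matrix $F$.

\medskip
\emph{Sufficiency with spare budget.} Let $|S|<k$. It is enough to find a dual optimum with $a=0$ on $S^c$. By \eqref{eq:cs}, the first inequality in \eqref{eq:suff} then gives a positive margin.

Let $\eta$ be an optimal flow for $\rho^*$, and put $\mu=F^\top\eta=\rho^*-\rho_0$. Call an edge $e=uv$ positive if $\eta_e>0$ and negative if $\eta_e<0$; by \eqref{eq:cs}, $t_u+t_v$ then has the same sign. For the given certificate put $\theta=-\gamma-\zeta$. Then $t\le\theta$ on $S$ by \eqref{eq:cs}, and $t\ge\theta$ on $S^c$ since $t_v+\zeta\ge a_v\ge-\gamma$ there.

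Suppose a negative edge had both ends in $S^c$. Then $\theta<0$, so $A=\{v:t_v>-\theta\}$ is disjoint from $S$. Every positive edge at $S$ leads to $A$, and every negative edge at $A$ leads to $S$. Hence
\[
\mu(S)~\le\sum_{e\text{ joining } S\text{ to } A}\eta_e~\le~\mu(A)~\le~0,
\]
contrary to $\mu(S)=\rho_0(S^c)>0$.

Each $v\notin S$ has $\mu_v<0$, and so lies on a negative edge $e=uv$, where now $u\in S$. By \eqref{eq:cs}, every dual optimum has $t_v+\zeta=2\zeta+\lambda\rho_u^*-c_e$, which is increasing in $\zeta$. Since $|S|<k$, Theorem \ref{thm:lp} applies with $U=S\cup\{v\}$ and $q=\frac\lambda2\|\cdot\|^2$. It gives a dual optimum with $t_v+\zeta=\nu_v\ge0$. Among these optima, one for each $v\notin S$, take the one with the largest $\zeta$. It has $t_v+\zeta\ge0$ on all of $S^c$. Resetting $\nu_v=t_v+\zeta$ there makes $a=0$ on $S^c$ and leaves $M(I_S,z)$ unchanged.
\end{proof}

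\noindent\textbf{Proof of Theorem \ref{thm:proj}}
\begin{proof}
Coordinates with $\epsilon_j=0$ are unconstrained, so we set $x_j=y_j$ and discard them. The function $h(s)=\sum_i\epsilon_i^2\max\{r_i+s,0\}$ rises continuously from $0$ to $\infty$, and is strictly increasing where positive. Let $\alpha$ solve $h(\alpha)=1$. The identity
\[
(r_j+\alpha_j)\sum_{i\le j}\epsilon_i^2~=~1-\sum_{i\le j}\epsilon_i^2(r_i-r_j)~=~h(\alpha)-h(-r_j)
\]
shows that $r_j+\alpha_j>0$ exactly when $r_j+\alpha>0$. These indices are therefore $1,\dots,\ell$, and $h(\alpha)=1$ reads $\alpha=\alpha_\ell$. The stated $x$ is feasible, since $\epsilon^\top x=h(\alpha)=1$. Coordinate by coordinate, it is the unique minimizer of $\frac12\|x-y\|^2-\alpha\,\epsilon^\top x$ over non-negative vectors. The last term is constant on the feasible set, so $x$ is the projection. Computing it takes one sort and two running sums.
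\end{proof}

\end{document}
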